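# Logarithmic, Log-Squared and Polynomial Regimes in Constrained Quadratic Mean Field Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coordinator broadcasts signals to agents who share a known quadratic cost and have unknown compact convex constraints. It observes only their average response. We ask for which costs some deterministic coordinator quickly reaches an $\varepsilon$-fixed point of this response, whatever the population. Fix the cost, the dimension $n\ge2$ and a sufficiently large bound on the constraint sets. Apart from an explicit null set of costs, the optimal number of broadcasts is then $O(\log\frac1\varepsilon)$, or $(\log\frac1\varepsilon)^{2-o(1)}$, or $\varepsilon^{-\Theta(1)}$, and rank and eigenvalue tests decide which. Outside that null set, the polynomial regime occurs exactly when the interaction matrix is symmetric and negative definite on some plane. Breaking the symmetry of a game can therefore make coordination exponentially faster. Our main tool is a planar search method, which also finds an $\varepsilon$-fixed point of any uniformly area-contracting Lipschitz self-map of the square with $O(\log^2\frac1\varepsilon)$ evaluations.

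## I. Introduction

In demand management and vehicle charging, many agents react to one public signal while keeping their constraints private. Grammatico, Parise, Colombino and Lygeros [1] modeled this situation as a mean field (MF) control problem. They showed that fixed points of the average response generate approximate Nash equilibria. They also gave conditions on the cost alone under which classical iterations converge for every population.

Each of their conditions implies that the interaction is monotone, and monotonicity remains central in later work such as [2]. Monotone problems in fixed dimension can be solved by cutting planes with logarithmically many evaluations, as for nonexpansive mappings [3]. By contrast, general Lipschitz fixed point problems need polynomially many evaluations, already in the plane [4], [5].

Non-monotone MF problems lie between these classes. Their linear part is known, and their unknown part is an average of convex projections. We ask: *for which costs can a coordinator of any design succeed with polylogarithmically many broadcasts?*

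Our contributions, for fixed cost data and deterministic coordinators, are the following. The lower bounds require a sufficiently large bound on the constraint sets.

- We identify a class of non-monotone costs for which $O(\log^2\frac1\varepsilon)$ broadcasts suffice. Membership can depend on the skew part of the interaction.
- We show that this bound is optimal up to a factor $\log\log\frac1\varepsilon$ for every non-monotone cost in the class, unless the agents react to a single scalar function of the signal.
- We show that every cost outside the class, except for one boundary case, needs polynomially many broadcasts.
- We prove that uniform area contraction reduces the planar Brouwer problem from order $1/\varepsilon$ to $O(\log^2\frac1\varepsilon)$ evaluations.

Section II gives an example and Section III states the problem. Section IV contains the results, Section V applies them, and Section VI concludes. All proofs are in the Appendix.

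### Notation

We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for a closed ball, $\|x\|_P^2=x^\top Px$ and $t_+=\max\{t,0\}$. A plane is a two-dimensional linear subspace. The function $\operatorname{sat}_\rho$ projects each coordinate onto $[-\rho,\rho]$, and $\operatorname{sat}=\operatorname{sat}_1$. For $u,v\in\mathbb R^2$ we put $u\wedge v=u_1v_2-u_2v_1$. Eigenvalues of Hermitian matrices are numbered in increasing order. Finally, $\Gamma=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$ and $\mathsf L=\log(1/\varepsilon)$, with $\varepsilon\to0$.

## II. Two products with network effects as motivating example

Each agent chooses a bundle $x$ from a private convex subset of $\mathbb R^2$. Given an announced average bundle $z$, it minimizes
$$|x-z|^2+2\big((-I+\omega\Gamma)z\big)^\top x .$$
Both products become cheaper as they become popular, and $\omega$ measures a non-reciprocal cross effect. The response is the projection of $Mz$ onto the private set, where $M=2I-\omega\Gamma$. Let $e(z)$ be $z$ minus the average response.

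If $\omega=0$, then $e$ is a gradient field, which is usually the favorable case. Yet $e$ can vanish on a whole disc. This happens when half of the agents are confined to the unit disc and half to the origin. Small changes of the population can hide a hard search problem in such a flat region, and we show that $\Omega(\varepsilon^{-1/4})$ broadcasts are needed.

If $\omega\neq0$, then $M^\top e$ has constant curl $2\omega$ for every population, because projections are gradient fields. Flat regions are impossible. We show that $O(\mathsf L^2)$ broadcasts then suffice, with a constant that depends on $\omega$.

## III. The broadcast complexity of mean field control

### A. Constrained game with quadratic cost

As in [1], the common cost is
$$J(x,z)=\|x\|_Q^2+\|x-z\|_\Delta^2+2(Cz+c)^\top x,\qquad x,z\in\mathbb R^n,$$
where $Q,\Delta\succeq0$, $Q+\Delta\succ0$, and $C$ is any square matrix. We assume $n\geq2$ and fix $R>0$ and $\bar a>1$.

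A *population* consists of any finite number $N$ of nonempty compact convex sets $\mathcal X^i\subseteq\{\|x\|_{Q+\Delta}\le R\}$, together with weights $a_i\in[0,\bar a]$ that sum to $N$. Its aggregation mapping is
$$\mathcal A(z)=\frac1N\sum_{i=1}^N a_i\arg\min_{x\in\mathcal X^i}J(x,z).$$

### B. Information structure

A *coordinator* is a deterministic rule that knows $J,R,\bar a,\varepsilon$ and chooses each signal $z$ from the previously observed values of $\mathcal A$. Its computations are unrestricted.

**Definition 1 (Broadcast complexity).** $\mathsf B(\varepsilon)$ is the least $k$ for which some coordinator, against every population, has among its first $k$ signals one with $\|z-\mathcal A(z)\|_{Q+\Delta}\le\varepsilon$. □

Implied constants may depend on $n$, $J$ and $R$, but never on the population.

### C. Reciprocal planes

Write the *interaction matrix* as
$$G:=Q+C=S+K,\qquad S=S^\top,\quad K=-K^\top,$$
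and put $\lambda_j=\lambda_j(S)$. The interaction is *monotone* if $\lambda_1\geq0$.

**Definition 2 (Reciprocal plane).** A plane $V$ is *reciprocal* if $u^\top Gv=v^\top Gu$ for all $u,v\in V$. We set
$$\mu:=\min_{V\text{ reciprocal}}\ \max_{v\in V,\ |v|=1}v^\top Gv,$$
with $\mu=+\infty$ if no plane is reciprocal. □

Thus $\mu<0$ means that $G$ is symmetric and negative definite on some plane. We always have $\mu\ge\lambda_2$, with equality if $C$ is symmetric.

**Proposition 1 (Eigenvalue test).** $\mu=\sup_{t\in\mathbb R}\lambda_2(S+\mathrm itK)$. □

## IV. The three regimes

### A. A tool for planar search

**Definition 3 (Flux inequality).** A field $F:\mathbb R^2\to\mathbb R^2$ satisfies the *flux inequality* with constant $b$ if
$$\int\varphi\ \le\ b\int|F|\,|\nabla\varphi| \tag{1}$$
for all nonnegative, compactly supported Lipschitz functions $\varphi$. □

By integration by parts, (1) holds for a Lipschitz field whose divergence is at least $1/b$ almost everywhere. The same is true with the curl in place of the divergence.

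**Theorem 1 (Planar search).** Let $F:\mathbb R^2\to\mathbb R^2$ be $L$-Lipschitz, satisfy (1), and have $F(p)^\top p>0$ for $|p|>\rho$. A deterministic algorithm that knows $L,b,\rho$ finds $p$ with $|F(p)|\le\varepsilon$ using $O(\mathsf L^2)$ evaluations of $F$. The constant depends only on $L,b,\rho$. □

**Corollary 1 (Area contractions).** Fix $L$ and $\delta>0$. Let $f:[0,1]^2\to[0,1]^2$ be $L$-Lipschitz with $\det Df\le1-\delta$ almost everywhere. Then a point with $|f(p)-p|\le\varepsilon$ can be found deterministically with $O(\mathsf L^2)$ evaluations. □

### B. Main results: upper and lower bounds

**Theorem 2 (Upper bounds).**

1. If $\lambda_1\ge0$ or $\operatorname{rank}(\Delta-C)\le1$, then $\mathsf B(\varepsilon)=O(\mathsf L)$.
2. If $\lambda_2\ge0$ or $\mu>0$, then $\mathsf B(\varepsilon)=O(\mathsf L^2)$. □

Part 1 is a routine use of cutting planes and bisection, included for completeness. The substantial case is $\lambda_2<0<\mu$.

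**Theorem 3 (Lower bounds).** There is $R_0$, depending only on $J$, such that the following hold for $R\geq R_0$.

1. If $\lambda_1<0$ and $\operatorname{rank}(\Delta-C)\ge2$, then $\mathsf B(\varepsilon)=\Omega(\mathsf L^2/\log\mathsf L)$.
2. If $\mu<0$, then $\mathsf B(\varepsilon)=\Omega(\varepsilon^{-1/4})$. □

**Corollary 2 (Classification).** Let $R\ge R_0$. Then $\mathsf B(\varepsilon)=O(\mathsf L)$ if and only if $\lambda_1\geq0$ or $\operatorname{rank}(\Delta-C)\le1$. For every other cost, except possibly those with $\lambda_2<0=\mu$,
$$\mathsf B(\varepsilon)=\begin{cases}\mathsf L^{2-o(1)}&\text{if }\mu\ge0,\\ \varepsilon^{-\Theta(1)}&\text{if }\mu<0.\end{cases}$$
The exceptional case does not occur if $C$ is symmetric or if $n=2$. For each $Q$, it concerns a null set of matrices $C$. □

### C. Discussion on related complexity results

Polynomial lower bounds in the plane are known for Brouwer fixed points [4], [5], stationary points [6] and min-max problems [7]. Theorem 3(2) is a reduction from the first of these. Its new step is that, on finitely many points, a population can imitate an arbitrary small Lipschitz perturbation, even one that is not a gradient.

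Polylogarithmic upper bounds are known for contractions in a norm [3], [8] and for order-preserving maps [9]. The maps in Corollary 1 need not have either property. Log-squared lower bounds appear in [9] and [10]. From the "herringbones" of [9] we take the idea that each step of a binary search should require a search of its own.

Area contraction is the classical Bendixson condition for excluding cycles, and it is applied to best-response dynamics in [11]. Here we use it to bound the number of evaluations. Deriving escape paths from an integral inequality, as in Lemma 2, is in the spirit of Buckley and Koskela [12]. Proposition 1 is a real relative of the Li–Sze description of higher-rank numerical ranges [13].

## V. Applications

### A. Linear quadratic tracking

The tracking cost in [1, Section V-A] has $G=\operatorname{diag}((1-\gamma)\tilde Q,\tilde R)$ with $\tilde Q,\tilde R\succ0$. For $\gamma\le1$, $O(\mathsf L)$ broadcasts suffice. For $\gamma>1$ and $\tilde Q$ of size at least two, we have $\mu<0$. Hence, if arbitrary convex sets in a large ball are admitted, every coordinator needs polynomially many broadcasts beyond $\gamma=1$. We do not claim this for the narrower class of sets generated by linear dynamics.

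### B. A transition caused by the skew part alone

Let $n=4$, $Q=0$, $\Delta=I$ and
$$C=\operatorname{diag}(-I+\omega\Gamma,\ I+\kappa\Gamma),\qquad\omega,\kappa>0.$$
The eigenvalues of $S+\mathrm itK$ are $-1\pm t\omega$ and $1\pm t\kappa$. Proposition 1 gives $\mu=(\omega-\kappa)/(\omega+\kappa)$. For large $R$, the complexity is $\mathsf L^{2-o(1)}$ if $\kappa<\omega$ and polynomial if $\kappa>\omega$, although $S$ is the same in both cases.

## VI. Conclusion and Outlook

### Conclusion

Table I summarizes the results. Apart from the rank-one case, monotonicity marks the limit of logarithmic complexity. The limit of polylogarithmic complexity lies further out and is set by reciprocal planes.

*Table I. Broadcast complexity for fixed cost and $R\geq R_0$.*

| Condition | Upper bound | Lower bound |
|---|---|---|
| $\lambda_1\ge0$ or $\operatorname{rank}(\Delta-C)\le1$ | $O(\mathsf L)$ | – |
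| otherwise, if $\lambda_2\ge0$ or $\mu>0$ | $O(\mathsf L^2)$ | $\Omega(\mathsf L^2/\log\mathsf L)$ |
| $\mu<0$ | $O(\varepsilon^{-n})$ | $\Omega(\varepsilon^{-1/4})$ |

### Outlook

We have not settled the case $\lambda_2<0=\mu$, the factor $\log\mathsf L$, or the exponent in the polynomial regime. Our lower bounds do not cover randomized coordinators. The constant in Theorem 1 is large, so a practical version of the method would need further work.

## Appendix

### A. Linear algebra of reciprocal planes

**Lemma 1 (Normal form).** Suppose $\lambda_2<0<\mu$. There are $W=[w_1,w_2]$, a complement $E$ of its range, and numbers $\omega>\kappa\ge0$ with the following properties. We have $W^\top SW=-I$ and $w_1^\top Kw_2=\omega$, the form $S$ is positive definite on $E$, and
$$W^\top Sq=W^\top Kq=0,\qquad |q^\top Kq'|\le\kappa\|q\|_S\|q'\|_S\qquad(q,q'\in E).$$

*Proof.* Since $\mu>0$, no plane on which $S\preceq0$ is reciprocal. Every three-dimensional subspace contains a reciprocal plane, because a skew form on it is singular. Hence $S$ has two negative and $n-2$ positive eigenvalues.

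For a plane with basis $u,v$, the ratio
$$\det\big([u,v]^\top S[u,v]\big)\big/(u^\top Kv)^2$$
does not depend on the basis. It is continuous on the compact set of planes on which $S\preceq0$. Its maximum is positive, so it is attained at a negative definite plane. Choose a basis $W$ of that plane with $W^\top SW=-I$ and $\omega:=w_1^\top Kw_2>0$. Let $E$ be the $S$-orthogonal complement, on which $S\succ0$.

Replacing $w_1$ by $w_1+tq$, with $q\in E$, changes the ratio to
$$(1-t^2\|q\|_S^2)/(\omega+tq^\top Kw_2)^2.$$
Maximality at $t=0$ gives $q^\top Kw_2=0$. Likewise $q^\top Kw_1=0$.

If $K$ vanishes on $E$, take $\kappa=0$. Otherwise let $\kappa$ be the maximum of $|q^\top Kq'|$ over $S$-unit vectors of $E$. Since $K$ is skew, some $S$-orthonormal pair has $q^\top Kq'=-\kappa$. For $0\le t\le1$, we have $S\preceq0$ on the plane spanned by $w_1+tq$ and $w_2+tq'$. This plane is not reciprocal, so $\omega-t^2\kappa\ne0$ for all such $t$. Therefore $\kappa<\omega$. ∎

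**Proof of Proposition 1.** On the complexification of a reciprocal plane, the Hermitian forms $S+\mathrm itK$ and $S$ agree. The Courant–Fischer theorem gives $\lambda_2(S+\mathrm itK)\le\mu$.

If $\mu=\lambda_2$, equality holds at $t=0$. Otherwise take any $s\in(\lambda_2,\mu)$ and apply Lemma 1 to $S-sI$ and $K$. Choose $t>0$ with $t\kappa<1<t\omega$. The form $S-sI+\mathrm itK$ is block diagonal. Its first block has eigenvalues $-1\pm t\omega$, and its second block is positive definite. Hence $\lambda_2(S+\mathrm itK)>s$. ∎

### B. Planar search

After dividing $F$ by $L$ and adjusting $b$ and $\varepsilon$, we may assume that $F$ is 1-Lipschitz and $b\geq1$.

**Lemma 2 (Escape paths).** There is $A\ge9$, depending only on $b$, such that the following hold for all $p\in\mathbb R^2$ and $r>0$.

(a) The disc $B(p,Ar)$ contains a point where $|F|\ge3r$.

(b) If $|F(p)|\ge r$, then some path in $B(p,Ar)\cap\{|F|\ge r/A\}$ joins $p$ to a point where $|F|\ge3r$.

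*Proof.* The field $F(p+rx)/r$ is also 1-Lipschitz and satisfies (1) with the same $b$. So assume $p=0$ and $r=1$.

For (a), take $\varphi=(A-|x|)_+$. Then (1) gives $\max_{B(0,A)}|F|\ge A/(3b)$, so any $A\geq9b$ will do.

For (b), let $\alpha=1/(8b)$ and choose $\theta\in(0,1/4)$ with $32\,\theta^\alpha\log^2(3/\theta)<1$. Put
$$w(x)=\big(\min\{|F(x)|,3\}\exp(-|x|)\big)^\alpha .$$
Let $\Omega$ be the component of $\{w>\theta^\alpha\}$ that contains $0$. On $\Omega$ we have $|F|>\theta$ and $|x|<\log(3/\theta)\le1/\theta$. On $B(0,1/2)$ we have $w>4^{-\alpha}\geq1/4$. This disc therefore lies in $\Omega$, and $\int_\Omega w\ge\pi/16$.

Suppose that $|F|<3$ throughout $\Omega$. Then, almost everywhere on $\Omega$,
$$|F||\nabla w|\le\alpha w(1+|F|)\le4\alpha w.$$
The function $\varphi=(w-\theta^\alpha)\mathbf 1_\Omega$ is nonnegative and Lipschitz, with compact support. So (1) gives $\int_\Omega(w-\theta^\alpha)\le\frac12\int_\Omega w$, and hence
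$$\frac\pi{16}\le\int_\Omega w\le2\theta^\alpha\operatorname{area}(\Omega)\le2\pi\theta^\alpha\log^2(3/\theta).$$
This contradicts the choice of $\theta$. The open connected set $\Omega$ thus contains a point where $|F|\geq3$. Take $A=\max\{9b,1/\theta\}$. ∎

**Surveys.** We allow inexact evaluations, as Theorem 2 will require. To *survey a disc $D$ at level $r$*, put $h=r/(5A)$ and cover $D$ by discs $B(x,h)$ with $x\in D$. At each center, obtain a vector $\hat F_x$ with $|\hat F_x-F(x)|\le h$. Every surveyed disc will have radius $O(r)$, so a survey takes $O(1)$ evaluations.

Call $B(x,h)$ *certified* if $|\hat F_x|>2h$. Call $x$ a *marker* if $|\hat F_x|\ge2r$. The Lipschitz bound gives three facts.

- (S1) Every point of $D$ with $|F|\ge r/A$ lies in a certified disc.
- (S2) Every point of $D$ with $|F|\ge3r$ lies in the certified disc of a marker. At every marker, $|F|\ge r$.
- (S3) At the center of an uncertified disc, $|F|\le3h$.

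If a disc with $h\le\varepsilon/3$ is uncertified, the algorithm stops successfully by (S3). Below we assume that this never happens.

By Lemma 2(a) and (S2), a point $p$ with $B(p,Ar)\subseteq D$ has a marker within distance $(A+1)r$. A sequence of such points with steps at most $r$ can therefore be replaced by a *chain* of markers with steps at most $3Ar$.

**Lemma 3 (Linking).** Suppose $|F(x_0)|,|F(y_0)|\ge r$ and $|x_0-y_0|\le3Ar$. With $O(\log(2+r/\varepsilon))$ surveys, one obtains a connected union of certified discs that contains $x_0$ and $y_0$ and lies in $B(x_0,11Ar)$.

*Proof.* Put $r_j=2^{-j}r$, and survey $D_0=B(x_0,10Ar)$ at level $r$. Let $Y$ denote the growing union of the discs certified during this procedure. Let $Y_0$ be its current component containing $x_0$.

As long as $y_0\notin Y_0$, perform the following *descent*, starting from $j=0$. At step $j$ we hold points $x_j\in Y_0$ and $y_j\notin Y_0$ with
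$$|F(x_j)|,|F(y_j)|\ge r_j,\qquad|x_j-y_j|\le3Ar_j.$$

1. Survey $D_{j+1}=B(x_j,9Ar_j)$ at level $r_{j+1}$. If now $y_j\in Y_0$, end the descent.
2. Otherwise divide $[x_j,y_j]$ into pieces of length at most $r_{j+1}$, and replace the interior division points by nearby markers. The resulting chain starts in $Y_0$ and ends outside it. Choose consecutive members $x_{j+1}\in Y_0$ and $y_{j+1}\notin Y_0$.

We have $|x_{j+1}-x_j|\le4Ar_j$, so the discs $D_j$ are nested. Once the tolerance is at most $\varepsilon/3$, all of $D_{j+1}$ is certified and the descent ends. Each descent thus takes $O(\log(2+r/\varepsilon))$ surveys.

To bound the number of descents, we claim that at the start of step $j$, every $y\in B(x_j,9Ar_j)$ with $|F(y)|\ge r_j$ is connected within $Y$ to a marker of the initial survey.

For $j=0$, this follows from Lemma 2(b), (S1) and (S2). For the step from $j$ to $j+1$, take the path from $y$ given by Lemma 2(b) at level $r_{j+1}$. It stays within $10Ar_{j+1}=5Ar_j$ of $x_{j+1}$, and hence in $D_{j+1}$. It lies in $Y$ by (S1). Its endpoint lies in $B(x_j,9Ar_j)$ and has $|F|\ge r_j$, so the induction hypothesis applies. This proves the claim.

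Just before the last survey of a descent, $y_j$ is therefore connected to an initial marker outside $Y_0$. After that survey, this marker belongs to $Y_0$. There are $O(1)$ initial markers, so there are $O(1)$ descents. ∎

**Proof of Theorem 1.** We first construct a *fence* around a disc $B(p,s)$. Put $r=s/(15A)$ and survey $B(p,3s)$ at level $r$. Divide the circle of radius $2s$ about $p$ into $O(1)$ arcs of length at most $r$. Replace their endpoints by nearby markers, and link consecutive markers by Lemma 3.

This produces a closed curve in the certified set. Suitably parametrized, it stays within $13Ar<s$ of the corresponding point of the circle. It therefore lies in $B(p,3s)$ and winds once around every point of $B(p,s)$. Consequently, a connected set that avoids the curve and meets $B(p,s)$ has diameter at most $6s$.

Now let $Y$ be the union of all discs certified so far. The algorithm knows the continuous field
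$$\tilde F(y)=(|y|-\rho)_+\,y+\sum\big(|\hat F_x|-h-|y-x|\big)_+\hat F_x,$$
where the sum runs over all evaluations, each with its own tolerance $h$. Every nonzero term has positive inner product with $F(y)$. Thus $F^\top\tilde F>0$ on $Y\cup\{|y|>\rho\}$. If a bounded open set has its boundary there, then $F$ and $\tilde F$ have the same Brouwer degree on it. The algorithm therefore knows that degree.

Start with the open disc of radius $2\rho$, on which $F$ has degree one. Suppose we hold an open set $\Omega$ of this kind, with nonzero degree and diameter at most $12s$. Cover it by $O(1)$ discs of radius $s$, and fence each of them. Every component of $\Omega\setminus Y$ then has diameter at most $6s$. Since $F$ has no zero in $Y$, excision and additivity give a component with nonzero degree. Continue with this component and with $s/2$.

After $O(\mathsf L)$ stages the diameter is at most $\varepsilon$. The set contains a zero, so $|F|\le\varepsilon$ at each of its points. Each stage takes $O(\mathsf L)$ surveys. ∎

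**Remark 1.** All evaluations take place in a fixed bounded set and have tolerance $h=\Omega(\varepsilon)$. Only $O(\mathsf L)$ of them occur outside descents. An evaluation in a descent lies within $O(h)$ of an earlier evaluation with tolerance $2h$. □

We will use the identity
$$\int\varphi\,\nabla u\wedge\nabla v=-\int u\,\nabla\varphi\wedge\nabla v \tag{2}$$
for locally Lipschitz $u,v$ and compactly supported Lipschitz $\varphi$. It follows by mollifying $v$ and integrating by parts.

**Proof of Corollary 1.** Assume $\delta\le1$. Extend $f$ to $\mathbb R^2$ by composing it with the projection onto the square. Outside the square, $\det Df=0$ almost everywhere. For $F(p)=p-f(p)$ we therefore have
$$\delta\le1-\det Df=\nabla F_1\wedge\nabla p_2-\nabla F_2\wedge\nabla f_1 .$$
Multiplying by $\varphi$ and using (2) gives (1). Apply Theorem 1 and project its output onto the square. The projection does not increase $|p-f(p)|$. ∎

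### C. Main proofs

The substitution $x\mapsto(Q+\Delta)^{1/2}x$ preserves the signs of $\lambda_1,\lambda_2,\mu$ and the rank of $\Delta-C$. We may thus assume $Q+\Delta=I$. Put $M=\Delta-C=I-G$ and $e(z)=z-\mathcal A(z)$. We write $\lesssim$ for inequality up to a constant depending only on $J$ and $R$.

Completing the square, as in [1], gives
$$\mathcal A(z)=\frac1N\sum_i a_i\operatorname{Proj}_{\mathcal X^i}(Mz-c).$$
An average of convex projections is firmly nonexpansive and is the gradient of a $C^1$ function $\phi$ [15]. For $d=z-z'$ and $\delta=e(z)-e(z')$, firm nonexpansiveness reads $|d-\delta|^2\le(d-\delta)^\top Md$. Equivalently,
$$|\delta|^2+d^\top Sd\le\delta^\top(I+G)d. \tag{3}$$

#### Elimination of the monotone directions

Suppose $\mathbb R^n=\operatorname{ran}W\oplus E$, where $W$ has $m\in\{0,1,2\}$ columns, $W^\top SW=-I$, $W^\top SE=0$, and $S\succeq0$ on $E$. Let $\Pi$ be the orthogonal projection onto $E$, and define
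$$P(Wp+q)=p\quad(q\in E),\qquad g(z)=\Pi(I+G)^\top e(z).$$

**Lemma 4 (Reduced field).** Each slice $Wp+E$ contains a zero $z(p)$ of $g$. Put $\bar e(p)=e(z(p))$ and $F(p)=P\bar e(p)$.

(a) The maps $\bar e$ and $F$ are Lipschitz, $|\bar e|\lesssim|F|$, and $|F(p)-p|\lesssim1$.

(b) For $p$ in a fixed bounded set and small $\eta$, $O(\log\frac1\eta)$ broadcasts produce a signal $z$ with $|e(z)-\bar e(p)|\le\eta$.

(c) If $S\succ0$ on $E$, then $z(\cdot)$ is Lipschitz. Moreover, for a fixed small $\tau>0$, the step $z\mapsto z-\tau g(z)$ contracts each slice by a fixed factor.

*Proof.* Since $|\mathcal A|\le R$, for $q\in E$ we have
$$q^\top g(Wp+q)\ge|q|^2-\|I+G\|\,(|Wp|+R)\,|q|.$$
Brouwer's theorem gives a zero on the slice, and every such zero has $|z(p)|\lesssim1+|p|$.

(a) If $Pv=0$ and $\Pi(I+G)^\top v=0$, then $v\in E$ and $v^\top(I+G)v=0$, so $v=0$. Thus $P$ is injective on a fixed subspace containing all values of $\bar e$. This gives $|\bar e|\lesssim|F|$. Also $F(p)-p=-P\mathcal A(z(p))$ is bounded.

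Write $z(p)-z(p')=W(p-p')+q$ and $\delta=\bar e(p)-\bar e(p')$. Then $\delta^\top(I+G)q=0$, so (3) becomes
$$|\delta|^2+q^\top Sq-|p-p'|^2\le\delta^\top(I+G)W(p-p'). \tag{4}$$
Hence $|\delta|^2+q^\top Sq\lesssim|p-p'|^2$. This proves (a) and the first assertion of (c).

(b) For two points of one slice, (3) reads
$$|\delta|^2+d^\top Sd\le(g(z)-g(z'))^\top d. \tag{5}$$
In particular,
$$|g(z)|^2\lesssim|e(z)-\bar e(p)|^2\le g(z)^\top(z-z(p)).$$
Start with a large ball in the slice. Repeatedly broadcast the centroid $z$ of the current set, and intersect the set with $\{y:g(z)^\top(y-z)\le0\}$. By Grünbaum's theorem [14], a halfspace through the centroid removes at least the fraction $\exp(-1)$ of the volume.

As long as $|g(z)|>\eta'$, a ball about $z(p)$ of radius proportional to $\eta'$ survives. So $|g(z)|\le\eta'$ occurs within $O(\log\frac1{\eta'})$ steps, and then $|e(z)-\bar e(p)|^2\lesssim\eta'$. Take $\eta'$ to be a small multiple of $\eta^2$. If $E=\{0\}$, one broadcast suffices.

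(c) By (5), the Lipschitz map $g$ is uniformly strongly monotone on slices. This gives the contraction. ∎

#### Proof of Theorem 2

*Case $\lambda_1\ge0$.* Apply Lemma 4 with $m=0$. Then $\bar e=0$, and (b) is the claim.

*Case $M=uv^\top$.* If $M=0$, then $\mathcal A$ is constant. Otherwise $\mathcal A(z)=f(v^\top z)$ for a bounded Lipschitz function $f$. Bisection finds $t$ with $|t-v^\top f(t)|$ below a small multiple of $\varepsilon$ in $O(\mathsf L)$ broadcasts. Then $z=f(t)$ has residual $|f(t)-f(v^\top f(t))|\le\varepsilon$.

*Case $\lambda_1<0\le\lambda_2$.* Apply Lemma 4 with $m=1$ and $W$ a scaled eigenvector for $\lambda_1$. The scalar function $F$ changes sign on a known interval, which we bisect. At each midpoint $p$, use Lemma 4(b) with $\eta$ a small multiple of $\varepsilon$.

If the resulting signal has $|e(z)|>\varepsilon$, then $|F(p)|\gtrsim\varepsilon$ and $Pe(z)$ has the sign of $F(p)$. Since $F$ is Lipschitz, this can happen for only $O(\mathsf L)$ midpoints. The total cost is $O(\mathsf L^2)$.

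*Case $\lambda_2<0<\mu$.* Take $W$ and $E$ from Lemma 1. We show that the reduced field satisfies (1). Almost everywhere, $\partial_jz=w_j+q_j$ with $q_j\in E$. Put $s=\|q_1\|_S^2+\|q_2\|_S^2$.

Differentiating (4) along each coordinate axis and adding gives
$$s-2\le\sum_j(\partial_j\bar e)^\top(I+G)w_j.$$
After integration by parts, for every test function $\varphi$ as in Definition 3,
$$\int\varphi\,(s-2)\lesssim\int|F||\nabla\varphi|. \tag{6}$$

Next, the function $\psi(p)=\phi(Mz(p)-c)$ has gradient $\sum_l(z_l-\bar e_l)\nabla(Mz)_l$, where $l$ indexes components. By (2), $\int\nabla\varphi\wedge\nabla\psi=0$. Using (2) again, together with $M-M^\top=-2K$, we obtain
$$\sum_l\int\bar e_l\,\nabla\varphi\wedge\nabla(Mz)_l=-\sum_l\int\varphi\,\nabla z_l\wedge\nabla(Mz)_l=2\int\varphi\,(\partial_1z)^\top K\,\partial_2z .$$
Lemma 1 gives $2(\partial_1z)^\top K\partial_2z\ge2\omega-\kappa s$. Since $z(\cdot)$ is Lipschitz,
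$$\int\varphi\,(2\omega-\kappa s)\lesssim\int|F||\nabla\varphi|. \tag{7}$$
Adding $\kappa$ times (6) to (7) yields
$$2(\omega-\kappa)\int\varphi\lesssim\int|F||\nabla\varphi|.$$
This is (1), with a constant independent of the population. Lemma 4(a) supplies the other hypotheses of Theorem 1.

Run the algorithm of Theorem 1 with accuracy a small multiple of $\varepsilon$. To evaluate $F(p)$ with tolerance $h$, approximate $z(p)$ within a small multiple of $h$ by the contraction in Lemma 4(c). Starting from $Wp$, this costs $O(\mathsf L)$ broadcasts, which we pay for the $O(\mathsf L)$ evaluations outside descents.

For every other evaluation, Remark 1 provides an earlier point $p'$ with $|p-p'|=O(h)$ and an approximation $z'$ of $z(p')$ with error $O(h)$. Then $z'+W(p-p')$ lies in the slice of $p$, within $O(h)$ of $z(p)$. So $O(1)$ broadcasts suffice. The total is $O(\mathsf L^2)$. A final use of Lemma 4(b) turns the output into a signal with $|e(z)|\le\varepsilon$. ∎

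#### Imitation of arbitrary perturbations

**Lemma 5 (Imitation).** For each $k\geq1$ there is a map $T_k:\mathbb R^2\to\mathbb R^2$, with $T_k(y)=y$ for $|y|\le1$ and $|T_k(y)|\le|y|$ everywhere, that has the following property. Let $u:\mathbb R^2\to\mathbb R^2$ be $(16k^3)^{-1}$-Lipschitz and vanish for $|y|\geq1$. Then, on any $k$ given points, $T_k+u$ agrees with a finite sum
$$t_0+\sum_j\alpha_j\operatorname{Proj}_{\mathcal Y_j},$$
where $|t_0|\le5$, $\alpha_j\ge0$, $\sum_j\alpha_j\le4$, and the $\mathcal Y_j$ are segments in the unit disc.

*Proof.* Take $k^2$ orthonormal frames whose $2k^2$ axes are equally spaced lines. Let $T_k(y)$ be the average, over the frames $(\nu,\nu')$, of
$$\operatorname{sat}(\nu^\top y)\nu+\operatorname{sat}(\nu'^\top y)\nu'.$$

For two distinct given points $y,y'$, at most one axis makes an angle less than $\pi/(4k^2)$ with the normal to $y-y'$. Discard every frame that contains such an axis. A fraction $\chi\ge1/2$ of the frames remains. Their axes satisfy $|\nu^\top(y-y')|\ge|y-y'|/(2k^2)$ for all pairs of given points.

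For each remaining axis $\nu$, let $v$ be the piecewise linear function that vanishes for $|t|\geq1$ and interpolates the values $v(\nu^\top y)=\nu^\top u(y)/\chi$ at the given points. Its slopes are at most $\sigma=1/(4k)$ in absolute value. Between data points this follows from the separation above. Next to $\pm1$ it follows from $|u(y)|\le(1-|y|)_+/(16k^3)$. For discarded frames put $v=0$. Replacing $\operatorname{sat}$ by $\operatorname{sat}+v$ on every axis turns $T_k$ into a map that equals $T_k+u$ at the given points.

Let $I_l$ be the at most $k+1$ intervals of linearity of $v$ in $[-1,1]$, and let $\sigma_l$ be its slopes. Comparing derivatives gives
$$\operatorname{sat}+v=\text{constant}+(1-\sigma)\operatorname{Proj}_{[-1,1]}+\sum_l(\sigma+\sigma_l)\operatorname{Proj}_{I_l}.$$
The weights are nonnegative and sum to at most $2$. The constant is at most $3$ in absolute value. Add the two axes of each frame and average over the frames. ∎

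Now let $U\in\mathbb R^{n\times2}$ have orthonormal columns. Suppose that $H=U^\top MU$ is invertible and $H_{11}>1$. Put $\rho=1/(16\|H\|)$, and fix
$$0<\theta\le4\rho,\qquad h_1\ge h_2\ge0,\qquad h_1+4\theta<1. \tag{8}$$
Define
$$T_0(y)=\operatorname{diag}(h_1,h_2)\operatorname{sat}_\rho(y),\qquad\mathcal R(y)=(H^{-1}-\theta I)y-T_0(y).$$
Call a map *$\beta$-small* if its supremum norm and its Lipschitz constant are both at most $\beta$.

**Lemma 6 (Reduction).** Let $R$ be sufficiently large, let $\varepsilon$ be sufficiently small, and put $k=\mathsf B(\varepsilon)$. There is a deterministic algorithm that makes at most $k$ evaluations of any $\frac{\theta}{48k^3}$-small map $v:\mathbb R^2\to\mathbb R^2$, one of them at a point $y$ with $|\mathcal R(y)+v(y)|\lesssim\varepsilon$.

*Proof.* Put $u(y)=-\theta^{-1}\min\{1,(2-2|y|)_+\}\,v(y)$, which satisfies the hypothesis of Lemma 5. Let $T=T_0+\theta(T_k+u)$. Run an optimal coordinator for $k$ rounds, answering each signal $z$ by $UT(y)$ with $y=U^\top Mz$. Each answer needs one evaluation of $v$.

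We claim that some population gives the same $k$ answers. The map $T_0$ is a combination of projections onto a square and a segment, with total weight $h_1$. By Lemma 5, at the queried points $T$ equals $t_0+\sum_j\alpha_j\operatorname{Proj}_{\mathcal Y_j}$. Here $|t_0|\le5$, the sets lie in the unit disc, and $\alpha:=\sum_j\alpha_j\le h_1+4\theta<1$.

Give weight $\alpha_j$ to the set $U\mathcal Y_j-c$, and weight $1-\alpha$ to the singleton $\{(Ut_0+\alpha c)/(1-\alpha)\}$. This reproduces the answers. All these sets lie in a ball whose radius does not depend on $k$ or $\varepsilon$. To respect the bound $\bar a$, split each positive weight $w$ equally among $\lceil wN_0\rceil$ identical agents. Then $a_i\le N/N_0\le\bar a$ for large $N_0$. This proves the claim.

The coordinator is deterministic, so it sends the same signals to this population. One of them therefore has $|z-UT(y)|\le\varepsilon$. Multiplying by $H^{-1}U^\top M$ gives $|H^{-1}y-T(y)|\lesssim\varepsilon$. For $|y|\ge1/2$, however,
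$$|H^{-1}y-T(y)|\ge(16\rho-2\theta)|y|-2\rho\ge2\rho .$$
Hence $|y|<1/2$, and there $H^{-1}y-T(y)=\mathcal R(y)+v(y)$. ∎

#### Proof of Theorem 3, part 1

*Step 1: choice of a plane.* Let $M_s$ be the symmetric part of $M$. Consider the polynomial
$$\det([u,v]^\top M[u,v])=\det([u,v]^\top M_s[u,v])+(u^\top Kv)^2 .$$
Suppose it vanishes identically. Then $M_s$ is definite on no plane, so $M_s=\frac12(xy^\top+yx^\top)$ for some $x,y$. The identity then says that
$$(u^\top Kv)^2=\tfrac14\big(u^\top(xy^\top-yx^\top)v\big)^2\quad\text{for all }u,v.$$
Thus $K=\pm\frac12(xy^\top-yx^\top)$ and $\operatorname{rank}M\le1$, contrary to the hypothesis.

The polynomial is therefore nonzero at some pair in the nonempty open set $\{u^\top Gu<0\}$. Orthonormalizing this pair gives $U$ with $H$ invertible and $H_{11}>1$.

*Step 2: a model problem.* For small $\theta$ put
$$d_1=\frac{1-\theta H_{22}}{H_{11}-\theta\det H},\qquad h_1=d_1-\theta,\qquad h_2=0.$$
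Since $d_1\to1/H_{11}\in(0,1)$ as $\theta\to0$, we can fix $\theta$ so that (8) holds. The matrix $Z=H^{-1}-\operatorname{diag}(d_1,\theta)$ is singular, and $Z_{22}=H_{11}/\det H-\theta\ne0$ for small $\theta$. Moreover,
$$\mathcal R(y)=Zy+\big(h_1(y_1-\operatorname{sat}_\rho y_1),\,0\big).$$
Use the linear coordinates $\xi=(Zy)_2$ and $\tau=y_1/\rho$. The first row of $Z$ is a multiple of the second, so an invertible linear map turns $\mathcal R$ into $(\xi,\ \tau-\operatorname{sat}\tau)$.

Let $k=\mathsf B(\varepsilon)$, and let $\beta\le1$ be a small fixed multiple of $k^{-3}$. By Lemma 6, for all $\beta$-small scalar functions $v_1,v_2$ of $w=(\xi,\tau)$, an algorithm with $k$ queries queries a point where
$$|\xi+v_1(w)|+|\tau-\operatorname{sat}\tau+v_2(w)|\lesssim\varepsilon. \tag{9}$$
We may assume $k\le\mathsf L^2$. Put
$$\ell=\sqrt\varepsilon,\qquad\Lambda=3k/\beta,\qquad m=\Big\lfloor\frac{\mathsf L}{4\log\Lambda}\Big\rfloor,\qquad r=\ell\Lambda^{-m}.$$
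Then $m=\Omega(\mathsf L/\log\mathsf L)$ and $r\ge\varepsilon^{3/4}$. We construct $v_1$ and $v_2$ adversarially.

*Step 3: making the first component small is expensive.* Start with $v_1=0$, and write $f=\xi+v_1$. At a query $w$, let $d$ be the minimum of $\ell$ and the distance to the earlier queries. Before answering, add $\pm(\beta/k)(d-|\cdot-w|)_+$ to $v_1$. Use the sign of the current value $f(w)$, or $+$ if that value is zero.

Earlier answers are unchanged, $v_1$ remains $\beta$-small, and $f$ remains 2-Lipschitz. Afterwards $|f(w)|\ge\beta d/k$. Consequently, if $|f(w)|<\ell/\Lambda$, some earlier query $w'$ satisfies
$$|w-w'|\le\tfrac\Lambda3|f(w)|,\qquad|f(w')|\le\Lambda|f(w)|.$$

Call a query *deep* if $|f(w)|<r$. From a deep query we can apply this observation $m$ times. The total distance traveled is less than $\frac\ell3\sum_{j\ge0}\Lambda^{-j}\le\ell/2$. So each deep query has at least $m$ earlier queries at distance less than $\ell/2$.

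*Step 4: many separate deep queries are needed.* Maintain an interval $\mathcal I$, initially $[-\frac12,\frac12]$. Call a deep query *charged* if $\operatorname{dist}(\tau,\mathcal I)<\ell$. At a charged query, replace $\mathcal I$ by the longer part of $\mathcal I\setminus(\tau-2\ell,\tau+2\ell)$.

Charged queries are more than $\ell$ apart, so by Step 3 there are at most $k/m$ of them. After $j$ of them, $\mathcal I$ has length at least $2^{-j}-4\ell$. Suppose that $k/m<\log_2(1/(4\ell))$. Then $\mathcal I$ is never empty.

After any update of $\mathcal I$, answer the query with
$$v_2(w)=\frac{\beta r}3\,\operatorname{sat}\Big(\frac{\tau-\tau^*}\ell\Big)\Big(1-\frac{|f(w)|}r\Big)_+ .$$
This value is the same for all $\tau^*\in\mathcal I$. With the final $f$ and any $\tau^*$ in the final interval, the formula defines a $\beta$-small function that agrees with all answers.

At each query, either $|f|\ge r/2$, or the query is deep and $|v_2|\ge\beta r/6$. Also, $\tau-\operatorname{sat}\tau$ and $v_2$ never have opposite signs. The left side of (9) is therefore at least $\beta r/6\gtrsim\varepsilon^{3/4}\mathsf L^{-6}$ at every query. This contradicts (9) for small $\varepsilon$. Hence
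$$k\ge m\log_2\frac1{4\ell}=\Omega(\mathsf L^2/\log\mathsf L).\qquad∎$$

#### Proof of Theorem 3, part 2

We use the planar lower bound of [4], see also [5]. There are $L_0,c_0>0$ such that, for all small $\eta$, a deterministic algorithm that finds $p$ with $|p-f(p)|\le\eta$ for every $L_0$-Lipschitz self-map $f$ of a fixed square needs at least $c_0/\eta$ evaluations in the worst case.

Since $\mu<0$, we can choose $U$ so that $H$ is diagonal with $1<H_{11}\le H_{22}$. Put $h_j=1/H_{jj}-\theta$, with $\theta$ small enough for (8). Then $\mathcal R_j(y)=h_j(y_j-\bar y_j)$, where $\bar y=\operatorname{sat}_\rho y$.

Let $k=\mathsf B(\varepsilon)$, and let $f$ be an $L_0$-Lipschitz self-map of $[-\rho,\rho]^2$. Apply Lemma 6 to $v(y)=\beta(\bar y-f(\bar y))$, where $\beta$ is a small fixed multiple of $k^{-3}$. The numbers $\mathcal R_j(y)$ and $v_j(y)$ never have opposite signs. So $k$ evaluations of $f$ yield a point with $|\bar y-f(\bar y)|\lesssim k^3\varepsilon$.

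Either $k^3\varepsilon\gtrsim1$, or the quoted bound applies and gives $k\gtrsim1/(k^3\varepsilon)$. In both cases $k\gtrsim\varepsilon^{-1/4}$. ∎

#### Proof of Corollary 2

The residual $e$ is uniformly Lipschitz and has a zero in $B(0,R)$. Grid search therefore gives $\mathsf B(\varepsilon)=O(\varepsilon^{-n})$. The classification now follows from Theorems 2 and 3.

If $C$ is symmetric, then $\mu=\lambda_2$. If $n=2$ and $C$ is not symmetric, then $\mu=+\infty$. In general, replacing $C$ by $C+sI$ adds $s$ to $\mu$. Each such line thus contains at most one exceptional matrix, and the exceptional set is null by Fubini's theorem. ∎
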